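\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Additive Cost of Trust Boundaries in Cooperative Bandits with Corruption and Sybil Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider cooperative $K$-armed bandits on a trust graph. Agents have unrelated rewards, any number of them may be dishonest, and honest feedback may be corrupted. A coalition of honest agents, active in $\tau$ of the $T$ rounds, is compared with an assignment of $r$ distinct arms to its members whose resistance-weighted cut size is $\Psi$. Earlier guarantees in terms of the cut are of order $\sqrt{K\Psi T}$, as if every boundary edge required all arms to be explored again. We give a protocol with regret $\widetilde O(\sqrt{r(K\tau+\Psi T)}+\Gamma)$, where $\Gamma$ is the unknown corruption inside the coalition. The number of identities enters only through logarithms and may far exceed $T$. A lower bound matches this rate up to logarithms on every sufficiently large connected graph, whenever $\tau\ge rT/K$. In particular, up to $K$ edges to a dishonest region can be tolerated at the single-learner rate $\widetilde O(\sqrt{KT})$. The protocol publishes only arm recommendations. We show that if pulls are published instead, every protocol can suffer a corruption amplification almost linear in the number of agents.
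\end{abstract}

\section{Introduction}

Agents that pool their feedback can divide the cost of exploring $K$ arms. Pooling also exposes each agent to the errors and lies of the others. For a single learner, corruption of total size $\Gamma$ adds a separate term to the regret \cite{lykouris,gupta}. Shi \cite{shi} asked how this term changes when $N$ agents communicate, and studied the question for honest agents facing a common stochastic instance. An open system offers neither guarantee. Its users differ, most act only a few times, and an attacker can create many fake (Sybil) identities. The usual defense is a trust graph, in which identities are cheap but edges to honest users are expensive \cite{sybil}.

Two lines of work treat parts of this problem. The first lets agents profit from each other's discoveries. Awerbuch and Kleinberg \cite{ak} tolerate dishonest agents when agents act synchronously and honest ones form clusters with equal expected rewards. Christiano \cite{christiano} studies arbitrary honest subsets in prediction with expert advice, and Vial et al.\ \cite{vial} study malicious recommendations on a common stochastic instance. For honest users in a few stochastic clusters, Pal et al.\ \cite{pal} obtain regret $\widetilde O(\sqrt{(N+K)T})$ under incoherence conditions. Related sequential problems appear in \cite{zheng,azizi}. A bound that charges for every agent, however, is vacuous once $N\ge T$.

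The second line pools agents along a graph. The closest result is that of Herbster et al.\ \cite{gang}, who obtain regret $\widetilde O(\sqrt{K\Psi T})$ for honest agents, with a variant of the cut size $\Psi$ used here. This removes the polynomial dependence on $N$, but multiplies the number of arms by the cut.

We allow arbitrary rewards, an arbitrary order of arrivals, and an arbitrary dishonest set. Pooling is then necessary, and the pools may contain liars. We ask three questions.
\begin{enumerate}
\item \emph{Cost of a boundary:} must the cut multiply the number of arms?
\item \emph{Containment:} can a coalition learn from strangers while paying only for its own corruption?
\item \emph{Role of sharing:} can what is shared amplify corruption for every protocol?
\end{enumerate}

Our answers are as follows.
\begin{itemize}
\item \textbf{Arms and cut size add.} The regret is $\widetilde O(\sqrt{r(K\tau+\Psi T)}+\Gamma)$ (Theorem~\ref{thm:ub}, Corollary~\ref{cor:tuned}). Since $r\le\min\{K,\Psi\}$, the square-root term is never worse than $\sqrt{K\Psi T}$ up to logarithms. It is better by a factor of at least order $\sqrt{\min\{K,\Psi\}/r}$.
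\item \textbf{Damage stays local.} One protocol serves all coalitions at once. Reports from outside a coalition may be arbitrary, and they affect its bound only through $T$.
\item \textbf{The rate is optimal.} Theorem~\ref{thm:lb} gives a matching lower bound on every sufficiently large connected graph.
\item \textbf{Publishing pulls amplifies corruption.} The factor is $N^{1-\delta}$ for any fixed $\delta>0$, whatever the protocol (Theorem~\ref{thm:pub}).
\end{itemize}

Several tools are borrowed. The reduction from a graph to a hierarchy follows \cite{rst,gang}, and the adaptive refinement resembles zooming \cite{slivkins}. Our accounts combine specialists \cite{freund}, multiple learning rates \cite{gaillard}, unequal regret guarantees \cite{lattimore}, and the optimistic bias of Exp3.P \cite{auer}. Spreading recommendations by random sampling appears in \cite{appt}, and sampling candidates in order to reweight the violators goes back to Clarkson \cite{clarkson}.

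The new steps are Lemmas~\ref{lem:spread} and~\ref{lem:sat}. The first shows that an arm cannot be missed by many groups. The second shows that an honest pool issuing many recommendations has earned enough to pay for being split.

\section{Problem Formulation}

\emph{Notation:} We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\delta_a$ for the point mass at arm $a$. The notation $\widetilde O$ hides powers of $\log(NKT)$.

\subsection{Agents and Trust Graph}

The agents $[N]$ are the vertices of a known connected graph $G$. For an edge $e$, let $\varrho_e\le1$ be the effective resistance between its endpoints. An \emph{instance} consists of a set of honest agents, a schedule $n_1,\dots,n_T\in[N]$, and clean rewards $R_1,\dots,R_T\in[0,1]^K$. It is fixed in advance and unknown to the protocol.

No relation between the rewards of different agents or rounds is assumed. For example, each agent may apply its own scalarization to a realized multi-objective reward. Random instances are covered by conditioning.

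\subsection{Dishonest and Corrupted Observations}

In round $t$ an adversary first chooses $X_t\in[0,1]^K$. A trusted coordinator then sees $n_t$, assigns it an arm $k_t$, and observes only $X_t(k_t)$.

If $n_t$ is dishonest, $X_t$ is free, so the report can be any function of the assigned arm. If $n_t$ is honest, the corruption is $\gamma_t=\|X_t-R_t\|_\infty$. As in \cite{lykouris}, and unlike in \cite{shi}, it is chosen before the arm is drawn. The adversary knows the instance and the protocol.

\subsection{Plans and Coalition Regret}

A \emph{plan} is a map $u:[N]\to\{0\}\cup[K]$ that vanishes on dishonest agents. Its \emph{coalition} is $\{n:u(n)\ne0\}$, and its regret is
\[
\Reg(u)=\sum_{t:\,u(n_t)\ne0}\big(R_t(u(n_t))-R_t(k_t)\big).
\]
Let $\tau$ be the number of rounds in this sum, $\Gamma$ the expected total corruption in those rounds, and $r$ the number of distinct arms used by $u$. The cut size is
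\[
\Psi=1+\sum_{e=\{n,n'\}\in G:\ u(n)\ne u(n')}\varrho_e .
\]
Thus $\Psi-1$ is at most the number of cut edges. Also $\Psi\le N$, because $\sum_e\varrho_e=N-1$.

\subsection{Sharing Models}

\begin{itemize}
\item \emph{Private pulls.} The adversary sees the arms assigned to dishonest agents. It may also see the coordinator's grouping of agents and all recommendations. It sees neither the pulls and observations of honest agents nor the coordinator's other coins.
\item \emph{Public pulls.} The adversary also sees all past pulls. This happens when raw samples or per-agent counts are broadcast, as in models (S1) and (S2) of \cite{shi}.
\end{itemize}
Pulls are private except in Theorem~\ref{thm:pub}.

\section{Main Results}

We describe the protocol, state the lemmas behind it, and then give the regret bounds. All proofs are in the appendices.

Fix an integer parameter $\lambda\ge1$ and set
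\[
\ell=\lceil3000\ln(NKT)\rceil,\quad Q=\ell^9,\quad
\bar m=\min\Big\{\frac{\lambda^2}{\ell^6},\frac TK\Big\}.
\]
Let $J\ge0$ be the least integer with $2^J\lambda^2\ge\ell^{14}T$. For each \emph{scale} $s\in\{0,\dots,J\}$, put $x_s=2^s\lambda$ and $\pi_s=x_s/x_J$. There are at most $\ell$ scales, and
\begin{equation}\label{eq:xJ}
\ell^{14}T/\lambda\le x_J\le\lambda+2\ell^{14}T/\lambda .
\end{equation}

\subsection{Cells, Sessions, and Boards}

Draw a uniform spanning tree of $G$, list the agents in depth-first preorder, and halve the list recursively. The resulting sets of agents are called \emph{nodes}. They form a binary tree with fewer than $2N$ nodes and at most $\ell/4$ levels. A node is \emph{honest} if all its agents are. For a node $w$ and a time interval $I$, the \emph{box} $w\times I$ is the set $\{t\in I:n_t\in w\}$.

\begin{lemma}[From cuts to nodes]\label{lem:tree}
The coalition of any plan is a disjoint union of $\Phi$ nodes, on each of which the plan is constant, with $\bE\Phi\le\ell\Psi$. Moreover $r\le\Psi$.
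\end{lemma}

Appendix~\ref{app:tree} contains the proof.

At all times the agents are partitioned into \emph{cells}, each of which is a node. Initially the root is the only cell. A cell serves all rounds of its agents. It plays arbitrarily in the first $\lambda$ of them, which we call \emph{idle}. It then runs consecutive \emph{sessions} of $m=\lambda,2\lambda,4\lambda,\dots$ served rounds, as long as $m\le\bar m$. We call $m$ the \emph{size} of the session.

Each size $m$ has a public \emph{board}, a list that starts with one copy of every arm. Sessions of size $m$ append arms to it. A session that has appended $Q$ entries is \emph{saturated} and ends immediately.

A cell \emph{closes} when one of its sessions saturates or its last session is complete. It is then replaced by cells for its two children, or by a fresh cell if it is a single agent.

A session of size $m$ is preceded by $m$ rounds of its cell, so there are at most $T/m$ such sessions. Hence board $m$ never has more than
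\begin{equation}\label{eq:board}
K+QT/m\le2QT/m
\end{equation}
entries.

\subsection{Accounts and the Session Protocol}

\begin{definition}[Account]
An account has a node $w$, a rate $\eta$, an advice distribution $e_t$, a reference distribution $q_t$, and a balance $W_t$ that starts at $3$. It is \emph{awake} if it is open and $n_t\in w$. To \emph{run} it, toss a fair coin. On heads, pull $k_t\sim e_t$ and set $y=X_t(k_t)$. On tails, pull $k_t\sim q_t$ and set $y=-X_t(k_t)$. Then put
\[
W_{t+1}=W_t+y+4/W_t .
\]
We call $y$ the \emph{payoff} and $4/W_t$ the \emph{subsidy}. An account that is not run keeps its balance and has payoff $0$.
\end{definition}

Consider a session of size $m$. Take a node $w$ contained in its cell, a scale $s$, and an entry of board $m$, with arm $a$. As soon as the session and the entry both exist, toss three independent coins with head probabilities $\pi_s$, $\pi_s$, and $1/2$. They create accounts of three types.
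\begin{itemize}
\item \emph{Base accounts.} If the first coin is heads, open an account at $w$ with rate $1/x_s$ and advice $\delta_a$.
\item \emph{Probes.} If the second coin is heads and $\ell^4x_s\le m$, open an account at $w$ with rate $\eta=1/(\ell^4x_s)$ and advice $\delta_a$. Put $\Wb=\ell^2\eta m\ge\ell^2$. The probe \emph{fires} when
\begin{itemize}
\item[(F1)] its balance reaches $\Wb$, or
\item[(F2)] its total payoff in the rounds of some node $v\subseteq w$ reaches $\ell^4\Wb$.
\end{itemize}
It then appends $a$ to the board and closes.
\item \emph{Followers.} If a probe was opened and the third coin is heads, the probe is \emph{backed}. Open an account at $w$ with advice $\delta_a$. Also open one at each node $v\subseteq w$ with advice $p_t+(W_t/\Wb)(\delta_a-p_t)$, where $W_t$ is the probe's balance and $p_t$ is defined below. These accounts have rate $1/x_s$ and close with the probe.
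\end{itemize}
In addition, each node in the cell has a \emph{safe} follower with rate $1/\lambda$ and advice $p_t$. All accounts close when the session ends.

Let $p_t$ be the average advice of the awake base accounts, with weights $\eta W_t$. Such accounts exist because $\pi_J=1$. Let $h_t$ be the same average over awake followers. The reference is $p_t$ for base accounts and probes, and $h_t$ for followers.

In each round the session picks one of the three types uniformly. It runs at most one awake account of that type, choosing each with probability $6\eta W_t$. If none is chosen, it pulls from the reference of that type. If the probabilities sum to more than one, we say the type \emph{overflows}, and none is chosen.

Define
\[
d_t(a)=X_t(a)-\ip{p_t}{X_t},\qquad g_t=\ip{h_t-p_t}{X_t},
\]
and let $Y_t$ be the total payoff of probes in round $t$. Write $\bE_t$ for expectation given $X_t$ and everything before the choice of type. For base accounts and for followers, $\sum\eta W_t(e_t-q_t)=0$ over the awake accounts. Therefore
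\begin{equation}\label{eq:decomp}
\bE_t\big[X_t(a)-X_t(k_t)\big]=d_t(a)-g_t/3-\bE_tY_t .
\end{equation}
The next three lemmas control these three terms.

\subsection{A Concentration Lemma for Accounts}

\begin{lemma}[Account guarantees]\label{lem:acc}
There is an event $\cE$ with $\Pr(\cE^c)\le1/(6NT)$ on which no overflow occurs and every session satisfies the following.
\begin{enumerate}
\item[(a)] If an account at $w$ is open throughout an interval $I$, then $\sum_{w\times I}\ip{e_t-q_t}{X_t}\le2\ell/\eta$.
\item[(b)] Suppose a probe at $w$ with arm $a$ and scale $s$ fires. In case (F1), its lifetime contains a dyadic interval $I$ with $\sum_{w\times I}d_t(a)\ge\ell^3x_s$. In case (F2) at $v$, its lifetime $I$ satisfies $\sum_{v\times I}(W_t/\Wb)d_t(a)\ge\ell^8x_s/2$.
\item[(c)] For every node $w$ in the cell, the sum of $Y_t$ over the session's rounds in $w$ is at least $-3\ell\lambda$.
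\end{enumerate}
\end{lemma}

Appendix~\ref{app:acc} contains the proof. Part (c) is the reason for rule (F2). Without that rule, a probe could earn its balance from liars and spend it on honest agents.

\subsection{A Good Arm Cannot Be Missed Often}

Fix an arm $a$ and a size $m$. \emph{Stage} $b\ge0$ consists of the rounds at whose start board $m$ holds at least $2^b$ and fewer than $2^{b+1}$ copies of $a$.

\begin{lemma}[Spreading]\label{lem:spread}
Fix $a,m,b$ and a scale $s<J$. Consider pairs formed by a session of size $m$ and an honest node $w$ in its cell. Call a pair \emph{heavy} if the sum of $d_t(a)$ over the session's stage-$b$ rounds in $w$ exceeds $2\ell^4x_s$. The expected number of heavy pairs is at most $7/\pi_s$.
\end{lemma}

Appendix~\ref{app:spread} contains the proof.

\begin{proof}[Proof sketch]
An unbacked probe at an honest node leaves no trace until it fires, even if its cell contains liars. Each heavy pair therefore accounts for order $2^b\pi_s$ new copies of $a$ in expectation. Only $2^{b+1}$ copies can appear before the stage ends.
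\end{proof}

\subsection{Saturated Sessions Pay for Their Successors}

\begin{lemma}[Surplus]\label{lem:sat}
There is an event $\cE'\subseteq\cE$ of probability at least $1-1/(3NT)$ on which the following holds. Every saturated session with an honest cell and total corruption at most $\lambda$ has $\sum_tg_t\ge\ell^7\lambda$, summed over its rounds.
\end{lemma}

Appendix~\ref{app:sat} contains the proof.

\begin{proof}[Proof sketch]
Base accounts and probes are sampled alike, so few probes beat $p_t$ on any one box. Many firings thus give many disjoint boxes on which $p_t$ is beaten. The followers collect these gains.
\end{proof}

\subsection{The Regret Theorem}

\begin{theorem}[Additive regret bound]\label{thm:ub}
For every connected graph, instance, adversary, and plan with a nonempty coalition, the protocol with parameter $\lambda$ satisfies
\[
\bE\,\Reg(u)\le\ell^{22}\Big(\lambda\Psi+\frac{\lambda K\tau}{T}+\frac{rT}{\lambda}+\Gamma\Big).
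\]
\end{theorem}

Appendix~\ref{app:ub} contains the proof. The protocol needs only $G,K,T,\lambda$, and its expected running time is polynomial in $N,K,T$. We have not optimized the logarithmic factor.

\begin{corollary}[Tuned rate]\label{cor:tuned}
Given upper bounds $r,\tau,\Psi$, take $\lambda=\lceil T\sqrt{r/(K\tau+\Psi T)}\rceil$. Every plan within these bounds has
\[
\bE\,\Reg(u)=\widetilde O\big(\sqrt{r(K\tau+\Psi T)}+\Gamma\big).
\]
\end{corollary}

\begin{corollary}[Sybil resistance]\label{cor:sybil}
Take $\lambda=\lceil\sqrt{T/(K+f)}\rceil$. Every set of honest agents with at most $K+f$ outgoing edges has expected regret $\widetilde O(\sqrt{(K+f)T}+\Gamma)$ against every arm. On the complete graph, the same holds for every honest set that contains at most $f$ agents or omits at most $f$ agents.
\end{corollary}

Both corollaries follow by substitution. If the quantity being rounded is below one, the bound exceeds $T$ and is trivial. On the complete graph $\varrho_e=2/N$, so a single-arm plan on $h$ agents has $\Psi\le1+2\min\{h,N-h\}$. Thus, without any trust graph, $f$ dishonest agents cost no more than $f$ extra arms up to logarithms, even if each honest agent acts only once.

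Plans may also change over time. Attach a path of length $T$ to each agent and attribute its $j$th round to the $j$th vertex of that path. Each time an agent changes its comparison arm, joins the coalition, or leaves it, $\Psi$ grows by one.

\subsection{Lower Bounds}

\begin{theorem}[Optimality on every graph]\label{thm:lb}
Let $r,\Psi,\tau$ be positive integers with $4r+1\le\Psi\le\tau\le T$, $K\ge rT/\tau$, and $N\ge\Psi T/\tau$, and let $\Gamma\ge0$. For every connected $G$ and every protocol, there are an all-honest instance, an adversary, and a plan with parameters at most $r,\Psi,\tau,\Gamma$ such that
\[
\bE\,\Reg(u)\ge c\min\big\{\tau,\ \sqrt{r(K\tau+\Psi T)}+\Gamma\big\},
\]
where $c>0$ is universal.
\end{theorem}

Appendix~\ref{app:lb} contains the proof. In particular, $\Psi T$ cannot be replaced by $\Psi\tau$.

\begin{theorem}[Public pulls amplify corruption]\label{thm:pub}
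Let $K=N\ge4$ and $T=Nm$ for an integer $m\ge1$. With public pulls, every protocol has an all-honest instance, an adversary, and a single-arm plan such that
\[
\bE\,\Reg(u)\ge\frac{T}{16}+\frac{N}{16m}\,\Gamma .
\]
\end{theorem}

Appendix~\ref{app:pub} contains the proof. With private pulls, Theorem~\ref{thm:ub} gives $\widetilde O(T/\sqrt m+\Gamma)$ for these parameters. For $m=\lceil N^\delta\rceil$ this is $o(T)+\widetilde O(\Gamma)$. With public pulls, any bound $o(T)+\Lambda\Gamma$ requires $\Lambda=\Omega(N^{1-\delta})$.

\section{Conclusion}

When a coalition is compared with few arms, exploring the arms and locating the coalition's boundary are separate costs. A single protocol attains their sum, confines the effect of corruption to the coalition that suffers it, and tolerates arbitrary reports from everyone else. Keeping honest pulls private is necessary for this guarantee.

The result is asymptotic, since its logarithmic factor is large. Reducing that factor and removing the trusted coordinator remain open. We have not treated verification or nonlinear scalarizations of mean rewards.

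\appendices

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

By Kirchhoff's theorem, an edge $e$ belongs to the uniform spanning tree with probability $\varrho_e$ \cite[Ch.~4]{lp}. The expected number of tree edges cut by $u$ is therefore $\Psi-1$. Every spanning tree has at least $r-1$ cut edges, so $r\le\Psi$.

The preorder list is a subsequence of a walk that traverses each tree edge twice. Hence the expected number of maximal constant runs of $u$ in the list is at most $2\Psi$. Each run is a disjoint union of at most two nodes per level, and so of at most $\ell/2$ nodes. \hfill$\square$

\section{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

\subsection{Step 0: Conventions}

Here and in the next three appendices we condition on the hierarchy. Number the sessions in the order of their first rounds; there are at most $T$. Label a coin triple by $(i,w,a,j,s)$ if it concerns session $i$, node $w$, the $j$th copy of arm $a$, and scale $s$. All triples may be drawn in advance and revealed, in board order, when first needed.

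We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Each failure event below and in Appendix~\ref{app:sat} has probability at most $e^{-\ell}$. Counting labels, subnodes, and intervals gives fewer than $\ell(NKT)^{20}$ such events. Their total probability is at most $1/(6NT)$. Let $\cE$ be the event that none of the failures in this appendix occurs.

Since $W+4/W\ge4$, all balances lie in $[3,3+3T]$. If its type does not overflow, an awake account is run with probability $2\eta W_t$, and its payoff satisfies
\begin{equation}\label{eq:mean}
\bE_ty=\eta W_t\ip{e_t-q_t}{X_t}.
\end{equation}

\subsection{Step 1: Number of Accounts}

Fix a session of size $m$, a node, and a scale. Put $M_s=x_s\lambda/(\ell^4m)$, so that $M_s\ge\ell^2$. By \eqref{eq:xJ} and \eqref{eq:board}, the number of base accounts is dominated by a binomial variable with mean at most $2QT\pi_s/m\le2M_s/\ell$. By Chernoff's bound it exceeds $M_s$ with probability at most $2^{-M_s}$. The same holds for probes.

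Exclude these failures. An agent lies in at most $\ell$ nodes, and there are at most $\ell$ scales. So the rates of the awake base accounts sum to at most $\lambda/(\ell^2m)$, as do those of the awake probes. For followers the sum is at most $\ell/\lambda+(\ell+1)\lambda/(\ell^2m)$. Thus, for each type,
\begin{equation}\label{eq:rates}
\sum\nolimits_{\text{awake}}\eta\le2\lambda/(\ell m).
\end{equation}
Also $M_s\Wb=\lambda/\ell^6$. Hence the session's probes whose nodes contain a given agent satisfy
\begin{equation}\label{eq:caps}
\sum\Wb\le\lambda/\ell^4 .
\end{equation}

\subsection{Step 2: No Overflow}

Consider three running totals in a session: the sum of $W-3$ over base accounts, the same sum over followers, and the total subsidy of probes. Closed accounts keep their last balance.

Each total has increments in $[-1,7/3]$. For base accounts and for followers, the means \eqref{eq:mean} sum to zero. Each increment therefore has conditional mean at most $8\sum_{\text{awake}}\eta$. By the maximal Azuma--Hoeffding inequality and \eqref{eq:rates}, outside one failure event each, the totals never exceed
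\begin{equation}\label{eq:excess}
16\lambda/\ell+3\sqrt{m\ell}\le17\lambda/\ell .
\end{equation}
All rates are at most $1/\lambda$, and $m\ge\lambda$. For base accounts and for followers this gives
\[
6\sum\nolimits_{\text{awake}}\eta W_t\le6(17/\ell+6/\ell)<1 .
\]
For probes, \eqref{eq:caps} bounds the same sum by $6/\ell^4$. So no overflow occurs. In Steps 3 and 4, all processes are stopped before the first overflow.

\subsection{Step 3: Part (a)}

For $|y|\le1$ and $W\ge3$,
\[
\Big(1-\frac yW\Big)\Big(W+y+\frac4W\Big)=W+\frac{4-y^2-4y/W}{W}\ge W .
\]
Hence $W_t/W_{t+1}\le1-y/W_t$. In an awake round, \eqref{eq:mean} gives
\[
\bE_t[W_t/W_{t+1}]\le\exp\big(-\eta\ip{e_t-q_t}{X_t}\big).
\]
Apply Ville's inequality from each starting round $t_1$. For $I=[t_1,t_2]$ it yields
\[
\eta\sum_{w\times I}\ip{e_t-q_t}{X_t}\le\ln\frac{W_{t_2+1}}{W_{t_1}}+\ell\le2\ell .
\]

\subsection{Step 4: Part (b)}

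For (F1), put $\kappa=4\ell$ and suppose $W_t\ge\Wb/4$. If the probe is run, its increment $z$ satisfies $|z|\le2$ and $\kappa|z|/W_t\le1$. Thus
\[
(1+z/W_t)^\kappa\le1+\kappa z/W_t+4\kappa^2/W_t^2 .
\]
Using $\Wb=\ell^2\eta m$, in an awake round we obtain
\begin{align*}
\bE_t(W_{t+1}/W_t)^\kappa&\le1+\kappa\eta d_t(a)+8\eta(\kappa+\kappa^2)/W_t\\
&\le\exp\big(\kappa\eta d_t(a)+1024/m\big).
\end{align*}
Apply Ville's inequality from each $t_1$, stopping when the balance falls below $\Wb/4$. There are at most $m$ awake rounds, and $\ell\ge1024$. So whenever $W_t\ge\Wb/4$ throughout $[t_1,t_2]$,
\[
\kappa\ln\frac{W_{t_2+1}}{W_{t_1}}\le\kappa\eta\sum_{w\times[t_1,t_2]}d_t(a)+2\ell .
\]
Let $t_2$ be the firing round, and let $t_1$ follow the last round with $W_t<\Wb/4$. Then $W_{t_1}\le\Wb/4+7/3\le\Wb/e$, so the logarithm is at least $1$. The sum is therefore at least $1/(2\eta)=\ell^4x_s/2$. Splitting $[t_1,t_2]$ into at most $\ell/2$ dyadic intervals proves the claim.

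For (F2), put $\theta=\ell/\Wb\le1$. In each round of $v$ while the probe is open,
\begin{align*}
\bE_te^{\theta y}&\le1+\theta\eta W_td_t(a)+2\theta^2\eta\Wb\\
&\le\exp\big(\theta\eta W_td_t(a)+2/m\big).
\end{align*}
Ville's inequality, evaluated at the firing round, gives
\[
\ell^5\le\theta\sum_{v\times I}y\le\ell\eta\sum_{v\times I}(W_t/\Wb)d_t(a)+2+\ell .
\]
The last sum is thus at least $\ell^4/(2\eta)=\ell^8x_s/2$.

\subsection{Step 5: Part (c)}

A balance never falls below its initial value. So the total payoff of a probe is at least minus its total subsidy. This handles probes at nodes contained in $w$, and probes at nodes disjoint from $w$ contribute nothing.

Consider a probe at $w'\supsetneq w$. The set $w'\setminus w$ is a disjoint union of at most $\ell$ nodes. By (F2), the probe's payoff on each is at most $\ell^4\Wb+1\le2\ell^4\Wb$. Its payoff on $w$ is therefore at least $-2\ell^5\Wb$ minus its subsidy. Summing over probes with \eqref{eq:caps} and \eqref{eq:excess} gives at least $-2\ell\lambda-17\lambda/\ell\ge-3\ell\lambda$. \hfill$\square$

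\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

We may assume $\ell^4x_s\le m$, since otherwise no pair is heavy. Fix a session number $i$, an honest node $w$, and $j\le2^b$. Let $Z$ and $Z'$ be the indicators of heads for the second and third coins labeled $(i,w,a,j,s)$.

Let $A_{i,w}$ be the event that $(i,w)$ is a heavy pair. Let $F_{i,w,j}$ be the event that session $i$ has size $m$ and the probe with this label fires in a stage at most $b$. Each such firing adds a copy of $a$ to board $m$, so
\begin{equation}\label{eq:count}
\sum\nolimits_{i,w,j}\mathbf 1\{F_{i,w,j}\}\le2^{b+1}.
\end{equation}

\subsection{Step 1: The Probe Is Present}

Suppose $A_{i,w}$ and $\cE$ hold and $Z=1$. The $j$th copy of $a$ is on the board throughout stage $b$. If the probe has not fired by the pair's last stage-$b$ round, then it is open in all the pair's stage-$b$ rounds. This contradicts Lemma~\ref{lem:acc}(a), because $2\ell/\eta=2\ell^4x_s$. Hence
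\[
\Pr(A_{i,w},Z=1)\le\Pr(F_{i,w,j}\cup\cE^c).
\]

\subsection{Step 2: The Probe Is Absent}

Couple an execution conditioned on $Z=0$ with one conditioned on $Z=1,Z'=0$. Use the same remaining coins, type choices, and adversary randomness. The second execution has one extra probe and no extra follower.

Until that probe fires or an overflow occurs in the second execution, every other account can be run in the same rounds with the same payoffs. Indeed, the extra probe takes its probability from the outcome in which no account is run. It changes only pulls of agents in $w$. The adversary does not see those pulls, and no other account uses them. By induction, the two executions have the same $X_t$, $p_t$, cells, and boards up to that time.

Suppose $A_{i,w}$ occurs in the first execution, and let $t^*$ be the pair's last stage-$b$ round there. In the second execution one of three things happens.
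\begin{itemize}
\item An overflow occurs by $t^*$. Then $\cE$ fails.
\item There is no such overflow, and the probe fires by $t^*$. The boards agree at the start of the firing round, so $F_{i,w,j}$ holds.
\item The executions agree through $t^*$. Then the extra probe violates Lemma~\ref{lem:acc}(a), so $\cE$ fails.
\end{itemize}
Consequently,
\begin{align*}
\Pr(A_{i,w}\mid Z=0)&\le\Pr(F_{i,w,j}\cup\cE^c\mid Z=1,Z'=0)\\
&\le(2/\pi_s)\Pr(F_{i,w,j}\cup\cE^c).
\end{align*}

\subsection{Step 3: Combine}

The two steps give
\[
\Pr(A_{i,w})\le\frac3{\pi_s}\Big(\Pr(F_{i,w,j})+\frac1{6NT}\Big).
\]
Sum over $j\le2^b$ and the at most $2NT$ pairs $(i,w)$. By \eqref{eq:count},
\[
2^b\sum_{i,w}\Pr(A_{i,w})\le\frac3{\pi_s}\Big(2^{b+1}+\frac{2^b}3\Big)=\frac{7\cdot2^b}{\pi_s}.
\]
Dividing by $2^b$ proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sat}}\label{app:sat}

Let $\cE'$ be $\cE$ with the failure events of Steps 1 and 2 removed. Consider a session whose cell is honest.

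\subsection{Step 1: Many Fired Probes Are Backed}

The session's third coins affect only its followers and the pulls made when the follower type is chosen. These pulls are hidden, because the cell is honest. They do not affect base accounts, probes, boards, or other sessions.

Given the history before the session, the set of its fired probes is therefore independent of its third coins. By Hoeffding's inequality, the probability that it saturates with fewer than $Q/3$ backed fired probes is at most $e^{-Q/18}$.

\subsection{Step 2: Few Probes Share a Witness}

Fix a node $w$ in the cell, a dyadic interval $I$, a scale $s$, and an arm $a$. Define the \emph{score} of an arm $a'$ as $\sum_{w\times I}R_t(a')$. Scores are fixed by the instance.

Scan, in board order, the entries whose score is at least that of $a$. Keep those whose first or second coin for $(w,s)$ is heads. The coins are fresh when revealed, so each kept entry has first coin heads with conditional probability $1/(2-\pi_s)\ge1/2$. Outside an event of probability $2^{-2\ell}$, the first $2\ell$ kept entries, if they exist, include one with a base account.

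Now suppose the session has corruption at most $\lambda$. For each probe fired by (F1), fix a box $w\times I$ given by Lemma~\ref{lem:acc}(b), and call it the probe's \emph{witness}. We claim that fewer than $2\ell$ probes of one scale share a witness.

Otherwise take $2\ell$ such probes, and let $a$ be the lowest-scoring of their arms. Some arm $a'$ of at least that score has a base account at $w$ of scale $s$, opened no later than the last of these probes. That account is open throughout $I$. By Lemma~\ref{lem:acc}(a),
\[
\ell^3x_s\le\sum_{w\times I}d_t(a)\le\sum_{w\times I}d_t(a')+2\lambda\le2\ell x_s+2\lambda ,
\]
a contradiction. Summing over scales, each box is the witness of at most $2\ell^2$ probes.

\subsection{Step 3: Gains on Boxes Add Up}

Suppose the session contains $B\ge1$ distinct boxes whose nodes are on one level and whose intervals are pairwise equal or disjoint. These boxes are disjoint. Suppose also that $\sum g_t\ge H$ on each.

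The remaining rounds of the session split into at most $B\ell+1$ boxes. At most $B+1$ cover the times outside the intervals, and at most $B(\ell-1)$ cover the other agents during the intervals. On each of them, Lemma~\ref{lem:acc}(a) for the safe follower gives $\sum g_t\ge-2\ell\lambda$. Over the whole session,
\begin{equation}\label{eq:boxes}
\sum\nolimits_tg_t\ge B(H-3\ell^2\lambda).
\end{equation}

\subsection{Step 4: Combine}

Let the session be saturated. First suppose a backed probe fired by (F2) at $v$, and let $I$ be its lifetime. Apply Lemma~\ref{lem:acc}(a) to its follower at $v$ with advice $p_t+(W_t/\Wb)(\delta_a-p_t)$. Together with part (b), this gives
\[
\sum_{v\times I}g_t\ge\ell^8x_s/2-2\ell x_s\ge\ell^8\lambda/4 .
\]
Then \eqref{eq:boxes} with $B=1$ proves the lemma.

Otherwise at least $Q/3$ backed probes fired by (F1). By Step 2 they have at least $Q/(6\ell^2)$ distinct witnesses. At least $Q/(6\ell^4)=\ell^5/6$ of these share a level and a dyadic length. On each, the follower with advice $\delta_a$ gives $\sum g_t\ge(\ell^3-2\ell)\lambda$. By \eqref{eq:boxes}, the session total is at least $\ell^8\lambda/12\ge\ell^7\lambda$. \hfill$\square$

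\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

If $\bar m<\lambda$, then $\lambda<\ell^6$ or $\lambda>T/K$. In both cases the claimed bound exceeds $\tau$, and arbitrary play suffices. Assume $\bar m\ge\lambda$.

\subsection{Step 1: Decomposition into Pieces}

For a round $t$ of the coalition, let $\xi_t=1$ if it is idle. Otherwise let $\xi_t=d_t(u(n_t))-g_t/3-Y_t$. Then $\xi_t\le3$, and \eqref{eq:decomp} gives
\[
\bE\,\Reg(u)\le2\Gamma+\bE\sum\nolimits_t\xi_t .
\]
The complement of $\cE'$ contributes at most $1$. We bound the sum on $\cE'$.

Take the $\Phi$ nodes of Lemma~\ref{lem:tree}. An \emph{incidence} is one of these nodes $v$ together with a cell that meets it. Their intersection is an honest node $w$ on which $u$ is constant. For each session of the cell, its rounds in $w$ form a \emph{piece}. The pieces partition the coalition's non-idle rounds.

\subsection{Step 2: Cost of a Piece}

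Fix a piece with arm $a=u(w)$. It meets at most $\ell$ stages. Let $D$ be its sum of $d_t(a)$ in one stage. Since $\pi_J=1$, the initial copy of $a$ has a base account of scale $J$ at $w$. Hence $D\le2\ell x_J$, and so
\[
D\le2\ell^4\lambda+\sum_{s<J}4\ell^4x_s\,\mathbf 1\{D>2\ell^4x_s\}.
\]
Let $U$ be the total of the indicator terms over all pieces and stages. There are $r$ arms, and at most $\ell$ choices each of size, stage, and scale. Since $x_s/\pi_s=x_J$, Lemma~\ref{lem:spread} gives
\[
\bE U\le28\,r\ell^7x_J .
\]

On each piece, the safe follower gives $\sum g_t\ge-2\ell\lambda$, and Lemma~\ref{lem:acc}(c) gives $\sum Y_t\ge-3\ell\lambda$. Apart from its share of $U$, a piece thus contributes at most $3\ell^5\lambda$ to $\sum\xi_t$. An incidence has at most $\ell$ pieces and $\lambda$ idle rounds, so it contributes at most $4\ell^6\lambda$.

\subsection{Step 3: Counting Incidences}

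Call a cell \emph{inner} if it is contained in one of the $\Phi$ nodes. Each such node $v$ is strictly contained in fewer than $\ell$ cells. Every cell inside $v$, except the first, replaces a closed inner cell. If $C$ inner cells close, there are therefore at most $\ell\Phi+2C$ incidences.

Closed inner cells are of three kinds.
\begin{itemize}
\item A cell that completed its last session served more than $\bar m$ rounds of the coalition. There are at most $\tau/\bar m$ of these.
\item A cell may have a saturated session with corruption above $\lambda$. The expected number of these is at most $\Gamma/\lambda$.
\item Every other such cell has a saturated session covered by Lemma~\ref{lem:sat}. That session is a single piece, and its bound from Step 2 improves by at least $\ell^7\lambda/3$. This exceeds the cost $8\ell^6\lambda$ of two incidences.
\end{itemize}

\subsection{Step 4: Combine}

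Average over the hierarchy and use $\bE\Phi\le\ell\Psi$. We obtain
\begin{align*}
\bE\,\Reg(u)\le{}&1+4\ell^8\lambda\Psi+8\ell^6\lambda\tau/\bar m\\
&+(8\ell^6+2)\Gamma+28\,r\ell^7x_J .
\end{align*}
Here $\lambda\tau/\bar m\le\ell^6T/\lambda+\lambda K\tau/T$. By \eqref{eq:xJ} and $r\le\Psi$, also $rx_J\le\lambda\Psi+2\ell^{14}rT/\lambda$. Substitution proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We use the following fact \cite[Thm.~5.1 and its proof]{auer}. There is a universal $c_0>0$ such that, for all $k\ge2$ and $n\ge1$, some $\Delta\in(0,1/2]$ has this property. Give one uniformly random arm among $k$ independent Bernoulli$(1/2+\Delta)$ rewards, and the others independent Bernoulli$(1/2)$ rewards. Then every algorithm has expected regret at least $c_0\min\{n,\sqrt{kn}\}$ against the special arm in $n$ rounds.

The bound is unchanged by extra arms with zero reward and by independent side information. It therefore applies to each agent when agents receive independent copies of this instance.

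Call an agent \emph{light} if the resistances of its edges sum to at most $4$. These sums total $2(N-1)$, so at least $N/2$ agents are light. Put $h=\lfloor(\Psi-1)/4\rfloor\ge r$. A plan supported on at most $h$ light agents has cut size at most $\Psi$. In each construction below, unused rounds go to an agent outside the coalition, and random rewards are fixed at the end by averaging.

\subsection{Step 1: The Arm Term}

Give $r$ light agents independent instances with $k=K$ and $n=\lfloor\tau/r\rfloor$. Assign each its special arm. The regret is $\Omega(\min\{\tau,\sqrt{rK\tau}\})$.

\subsection{Step 2: The Boundary Term}

Let $q=\lfloor T/\tau\rfloor$. Give $hq\le N/4$ light agents independent instances on the first $k=\max\{2,rq\}\le K$ arms, with $n=\lfloor\tau/h\rfloor$. Fix the special arms so that the agents' total expected regret is at least $hq\,c_0\min\{n,\sqrt{kn}\}$.

Divide the $k$ arms into $\lceil k/r\rceil\le2q$ blocks of at most $r$ arms. For each block, divide the agents whose special arm lies in it into groups of at most $h$. This gives at most $3q$ groups, and each defines an admissible plan. One of them has expected regret at least
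\[
\frac{c_0h}3\min\{n,\sqrt{kn}\}=\Omega\big(\min\{\tau,\sqrt{r\Psi T}\}\big).
\]

\subsection{Step 3: The Corruption Term}

Give one light agent $\tau$ rounds. One of two arms, chosen uniformly, has reward $\min\{1,\Gamma/\tau\}$, and all other arms have reward zero. The adversary sets $X_t=0$. The regret is at least $\min\{\tau,\Gamma\}/2$.

The largest of the three bounds proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:pub}}\label{app:pub}

Let each agent act $m$ times. Draw a uniform arm $a$ and independent fair bits $\sigma_1,\dots,\sigma_N$. Set $R_t(a)=\sigma_{n_t}$, and let all other rewards be independent fair bits. The plan assigns $a$ to the agents with $\sigma_n=1$. Once agent $n$ has pulled $a$, the adversary replaces $X_t(a)$ by a fresh fair bit in all later rounds of $n$. It changes nothing else.

Every observation is then a fresh fair bit, so the pulls are independent of $a$. The expected number of pulls of $a$ is $T/K=m$. Each leads to at most $m$ corrupted rounds, so the expected corruption is at most $m^2$. The expected regret is
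\[
\frac12\sum_t\Pr(\sigma_{n_t}=1,\ k_t\ne a)\ge\frac12\Big(\frac T2-\frac TK\Big)\ge\frac T8 .
\]
The regret minus $N/(16m)$ times the corruption therefore has mean at least $T/8-Nm/16=T/16$. Some realization of the instance and plan attains this mean. \hfill$\square$

\end{document}
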